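# Guided Evolutionary Search with Finite Populations: Sharp Conditions for Global Convergence and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that is tuned on a live system pays for every candidate policy it tries. Khattar and Jin won the 2021 CityLearn Challenge by tuning such a controller with an evolutionary search (ES) that combines softmax selection with trajectory-based guidance. Their global convergence theorem gives no rate and no population sizes, and we show that it fails as stated. We replace it by a finite-time bound for finite populations, valid for general transition kernels, arbitrary guidance and unbounded noise. For their kernel supplemented with rare uniform restarts, the bound yields a necessary and sufficient condition for global convergence. The population may grow arbitrarily slowly, and the guidance need not be summable. With explicit schedules, the algorithm has regret $O(n^{(d+1)/(d+2)})$ over $n$ evaluations of any Lipschitz objective on $[0,1]^d$. This is the minimax rate among all algorithms, with no logarithmic loss.

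## 1 Introduction

Energy storage is commonly operated by solving an optimization model whose parameters are only roughly known. Khattar and Jin (2023) adapt these parameters online. Each candidate parameter is deployed for one episode, parents are drawn by a softmax of the noisy rewards, and offspring are perturbed in a direction suggested by the observed trajectory. The method keeps no incumbent and averages no past rewards.

Their Theorem 1 asserts that the law of a candidate converges to a measure on the global maximizers. It assumes bounded noise, population sizes tending to infinity, and a condition (h): the probability that a candidate lies in any given neighborhood of the maximizers stays bounded away from zero. Their Corollary 1 obtains (h) for summable perturbation radii, summable guidance rates and an unspecified sequence of population sizes.

These hypotheses do not suffice, because a finite population can miss the optimum forever with positive probability (Appendix A.7). A correct theory must show that good candidates are found, survive the noise while they are rare, and spread before the guidance carries them away. We control all three effects with one potential function. The contributions are:

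- A finite-time bound on the optimality gap, with no assumption on the iterates (Theorem 1).
- Verifiable conditions for global convergence, which are necessary and sufficient for the guided kernel with restarts (Theorem 2).
- Minimax-optimal cumulative regret (Theorem 3).

### 1.1 Related work

The algorithm descends from the method of generations of Zhigljavsky (1991). Divergent-sum conditions for convergence are classical when the best point is retained (Solis and Wets 1981), and Rudolph (1994) treated non-elitist strategies by supermartingales. Cerf (1998) and Del Moral and Miclo (1999) proved convergence of genetic algorithms on finite spaces as the selection pressure tends to infinity. Fackeldey and Schütte (2026) handle noise through elitism and repeated evaluation. Here the selection pressure is fixed and each candidate is evaluated once.

On continuous spaces, Gerber and Douc (2022), Borghi and Pareschi (2023), Chen et al. (2024) and Neto et al. (2026) prove concentration for infinite-population limits. The finite-particle bounds of Chen et al. have constants whose growth in time is unknown. Malo et al. (2026) obtain finite-population hitting probabilities, given a drift inequality and an approximation estimate. Our argument does not pass through an infinite population.

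Two lines of finite-population work are closest to ours. Level-based theorems (Corus et al. 2018; Doerr and Kötzing 2021) also balance discovery against takeover. They bound first hitting times and require a uniform selective advantage at each level, which softmax selection on a continuum lacks. Celis, Krafft and Vishnoi (2017) and Lazarsfeld and Alistarh (2023) bound the regret of imitation dynamics with finitely many arms.

The minimax rate for Lipschitz bandits is known and is attained by dedicated bandit algorithms (Kleinberg 2004; Bubeck, Stoltz and Yu 2011). To our knowledge, it has not been proved before for a non-elitist selection–mutation algorithm.

Our proofs borrow the covariance description of selection from Price (1970) and the soft minimum from the analysis of exponential weights. Measuring extinction risk by a convex function of the number of good individuals goes back to fixation probabilities (Kimura 1962). Uniform restarts are the mutation scheme of Kingman (1978).

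## 2 Preliminaries

### 2.1 Problem setup

Let $f(\zeta)$ be the expected episodic reward of the policy with parameter $\zeta\in\mathcal Z$. Write $f^*=\sup f$ and $\Delta=f^*-f$. Generation $k$ consists of candidates $\zeta_1^k,\dots,\zeta_{N_k}^k$, with empirical measure $\eta_k$ and common marginal law $\tilde P_k$. Its mean gap is
$$G_k=\eta_k(\Delta),\qquad\text{so that}\qquad \mathbb EG_k=\int\Delta\,d\tilde P_k .$$

If $\mathcal Z$ is compact and $f$ is continuous, then $\mathbb EG_k\to0$ holds exactly when every weak limit point of $\{\tilde P_k\}$ is carried by the maximizers. For a unique maximizer $\zeta^*$, this means $\tilde P_k\Rightarrow\delta_{\zeta^*}$. When there are several maximizers, we do not claim a single limit.

The regret $\mathrm{Reg}(n)$ is the expected sum of $\Delta$ over the first $n$ evaluated candidates. We write $\log_+x=\max\{\log x,0\}$.

## 3 Evolutionary search under guidance

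### 3.1 The algorithm and its kernels

**Algorithm 1** (Khattar and Jin 2023). Draw $N_1$ candidates independently from $\tilde P_1$. For $k=1,2,\dots$:

1. Deploy each $\zeta_j^k$ once. Observe a reward $R_j^k=f(\zeta_j^k)+\xi_j^k$ and a guidance signal $\varrho_j^k$.
2. Set $\nu_j^k=e^{R_j^k}/\sum_ie^{R_i^k}$.
3. Draw $N_{k+1}$ candidates independently from $\sum_j\nu_j^kQ_k(\zeta_j^k,\varrho_j^k,\cdot)$.

We view step 3 as first selecting $N_{k+1}$ parents, with empirical measure $\hat\eta_k$, and then mutating each of them by the kernel $Q_k$.

Our main example has $\mathcal Z=[0,1]^d$, the uniform measure $\mu$, signals with $\|\varrho\|\le1$, and
$$Q_k=(1-\kappa_k)S_k+\kappa_k\mu,\qquad S_k(z,\varrho,d\zeta)\propto\psi\Big(\frac{\zeta-\Pi(z+\alpha_k\varrho)}{\iota_k}\Big)\mu(d\zeta).\tag{1}$$
Here $\Pi$ is the projection onto $\mathcal Z$, and $\psi\ge0$ is continuous and supported in the unit ball, with $\psi(0)>0$. The parameters are the radius $\iota_k>0$, the guidance rate $\alpha_k\ge0$ and the restart probability $\kappa_k$. Apart from the projection, $S_k$ is the kernel in Corollary 1 of Khattar and Jin.

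## 4 Theoretical analysis

We describe a kernel by its expected loss and by its chance of proposing a good point:
$$\ell_k=\sup_{z,\varrho}\int(f(z)-f(\zeta))_+\,Q_k(z,\varrho,d\zeta),\qquad q_k(\epsilon)=\inf_{z,\varrho}Q_k(z,\varrho,\{\Delta\le\epsilon\}).$$
Call $Q_k$ *$(u,r)$-stable* if, for each $(z,\varrho)$, there is a probability measure $Q'$ with
$$Q_k(z,\varrho,\cdot)\ge(1-u)Q',\qquad\int(f(z)-f(\zeta))_+\,Q'(d\zeta)\le r .$$
Every kernel is $(0,\ell_k)$-stable. If $f$ is $\Lambda$-Lipschitz, then (1) is $(\kappa_k,\Lambda(\iota_k+\alpha_k))$-stable.

**Assumption 1.** There are constants $B,\sigma\ge1$ such that:

- (a) $f$ is measurable and $0\le\Delta\le B$;
- (b) given the past and the current candidates, $\xi_1^k,\dots,\xi_{N_k}^k$ are iid with a law $F_k$ satisfying $\mathbb Ee^{4\xi}\le\sigma(\mathbb Ee^{\xi})^4<\infty$;
- (c) $\{N_k\}$ is nondecreasing.

Condition (b) covers bounded noise and Gaussian noise. The guidance may depend on the whole history, including the current noise, and may be adversarial. Assumption 1 is in force throughout. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B$ and $\sigma$.

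We begin with the effect of one selection step.

**Lemma 1.** *Condition on the past and on the candidates of generation $k$, and drop the index $k$. Let $g$ be a nondecreasing function of $f$, let $s^2=\operatorname{Var}_\eta g$, and put $c_s=e^{-2B}/(2\sigma)$. Then*
$$\mathbb E\hat\eta(g)\ge\eta(g)+c_s\operatorname{Cov}_\eta(f,g),\qquad\operatorname{Var}\hat\eta(g)\le Cs^2/N .$$
*If $\sup g-\inf g\le N$, the fourth central moment of $\hat\eta(g)$ is at most $C(s^4/N^2+s^2/N)$.*

All the other results follow from the next bound.

**Theorem 1 (finite-time bound).** *Fix integers $T\ge1$ and $1\le m<k-T$, and reals $M\ge1$ and $\epsilon\ge0$. Put $M_j=\min\{N_j,M\}$. Suppose that for $m\le j<k$ the kernel $Q_j$ is $(u_j,r_j)$-stable, with*
$$u_j\le\min\Big\{\frac12,\ \frac{\log_+(M_m/T)}{T}\Big\}.\tag{2}$$
*Define*
$$H=\sum_{j=m}^{k-T-1}\min\{1,M_{j+1}q_j(\epsilon)\},\qquad\mathcal B=\epsilon+\frac1H+\frac1{M_m}+\frac{\log(eM)}T+\sum_{j=m}^{k-1}r_j .$$
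*Then*
$$\mathbb EG_k\le C\Big(\mathcal B+\sum_{j=m}^{k-1}\frac{u_j}{\min\{T,k-j\}}\Big).\tag{3}$$
*If $M_m\ge T$, then also*
$$\frac1T\sum_{j=k-T}^{k-1}\mathbb EG_j\le C\Big(\mathcal B+\frac1T\sum_{j=m}^{k-1}u_j\Big).\tag{4}$$

The quantity $H$ counts $\epsilon$-optimal proposals. The term $1/M_m$ is the resolution of a finite population, and $\log(eM)/T$ accounts for the time a good candidate needs to spread.

The proof tracks a soft minimum of the gaps, in which the weight of a candidate grows exponentially with its quality up to a cap and linearly beyond it. Because of the cap, the gain from selection dominates the sampling variance, however rare the good candidates are.

To state the asymptotic result, let $\kappa_k\in(0,1/2]$ be nonincreasing with limit $0$, and define
$$\tau(m)=\min\Big\{k:\ k-m\ge\log\frac1{\kappa_m}\ \text{ and }\ \sum_{j=m}^{k-1}N_{j+1}\kappa_j\ge1\Big\}.$$

**Theorem 2 (global convergence).** *Let $N_k\to\infty$, at any speed.*

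*(a) Suppose $Q_k(z,\varrho,\cdot)\ge\kappa_k\mu$ for all $k,z,\varrho$, where $\mu$ is a probability measure with $\mu(\Delta\le\epsilon)>0$ for every $\epsilon>0$. If*
$$\sum_kN_{k+1}\kappa_k=\infty\qquad\text{and}\qquad\lim_{m\to\infty}\sum_{j=m}^{\tau(m)-1}\ell_j=0,$$
*then $\mathbb EG_k\to0$. If in addition $\sum_k\ell_k<\infty$, then $G_k\to0$ almost surely.*

*(b) Take the kernel (1) with $\sum_k\iota_k<\infty$, and let $\tilde P_1$ have full support. Then $\mathbb EG_k\to0$ for every Lipschitz $f$ and every guidance rule if and only if*
$$\sum_kN_{k+1}\kappa_k=\infty\qquad\text{and}\qquad\lim_{m\to\infty}\sum_{j=m}^{\tau(m)-1}\alpha_j=0 .\tag{5}$$

Under the conditions $\sum\iota_k<\infty$ and $\sum\alpha_k<\infty$ of Khattar and Jin, (5) says only that the expected number of restarts is infinite. For polynomial schedules, it gives the exact amount of guidance that can be tolerated.

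**Corollary 1.** *In Theorem 2(b), let $N_k\asymp k^a$ and $\kappa_k\asymp k^{-b}$ with $a,b>0$, and let $\alpha_k$ be nonincreasing.*

- *If $b\le a$, then (5) is equivalent to $\alpha_k\log k\to0$.*
- *If $a<b\le a+1$, then (5) is equivalent to $\alpha_kk^{b-a}\to0$.*
- *If $b>a+1$, then (5) fails.*

Restarts are unnecessary when $\psi$ has full support. For example, take $Q_k=S_k$ with $\psi(x)=(1+\|x\|)^{-d-\theta}$, $\theta>1$, and nonincreasing $\iota_k\le1$. The normalizing constant is of order $\iota_k^d$, so $S_k\ge c_{d,\theta}\,\iota_k^\theta\mu$, and $\ell_k=O(\iota_k+\alpha_k)$ for Lipschitz $f$. With summable $\iota_k$ and $\alpha_k$, Theorem 2(a) gives almost sure convergence whenever $\sum_kN_{k+1}\iota_k^\theta=\infty$.

**Theorem 3 (minimax regret).** *Let $f$ be $\Lambda$-Lipschitz on $[0,1]^d$. Suppose that $\mu(\Delta\le\epsilon)\ge c_\mu\epsilon^\beta$ for $0<\epsilon\le1$, where $\beta,c_\mu>0$. This always holds with $\beta=d$ and $c_\mu=c_\mu(\Lambda,d)$. Put $L_k=\log(k+2)$, and use the kernel (1) with*
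$$N_k\asymp\frac{k^{\beta+1}}{L_k^{\beta+2}},\qquad\kappa_k=\min\Big\{\frac12,\frac{\beta L_k}{2k}\Big\},\qquad\iota_k+\alpha_k=O\Big(\frac{L_k}{k^2}\Big).$$
*Then, for every guidance rule and with $n_k=N_1+\dots+N_k$,*
$$\mathrm{Reg}(n)=O\big(n^{\frac{\beta+1}{\beta+2}}\big),\qquad\mathbb EG_k=O\big(n_k^{-\frac1{\beta+2}}\log n_k\big).$$
*The constants depend only on $B,\sigma,\Lambda,\beta,c_\mu$ and the schedules.*

*Conversely, under standard Gaussian noise, for every algorithm and every $n$ there is a $1$-Lipschitz $f$ with $\mathrm{Reg}(n)\ge c_d\,n^{(d+1)/(d+2)}$, where $c_d>0$.*

The lower bound is classical, and we include its proof only for completeness.

## 5 Consequences for the CityLearn setting

The competition entry used $\iota_k=0.4/k^2$, a schedule allowed by Theorems 2 and 3. It also used $N_k=3$ and $\alpha_k=1$, which lie outside the asymptotic theory. Corollary 1 shows that guidance can be withdrawn much more slowly than summability requires. With enough restarts, any rate $o(1/\log k)$ is safe even if the guidance is wrong.

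These are worst-case statements, and we report no experiments. The constants grow exponentially with the reward range $B$. As in the original analysis, the law of the noise must not depend on the policy.

## 6 Conclusion and future directions

For the guided kernel with restarts, global convergence is decided by two explicit conditions on the schedules. With suitable schedules, the method attains the optimal regret for Lipschitz objectives. Open questions include policy-dependent noise, the exact condition for nonsummable radii, and whether informative guidance provably improves the rate.

## Appendix A. Proofs of the results

### A.1 The potential function

For $K>0$ and $y\ge0$, let
$$h(v)=h_K(v)=\int_{-\infty}^v\min\{e^t,K\}\,dt,\qquad\varphi(y)=\frac1{(1+y)^2},\qquad w(y)=-\varphi'(y)=\frac2{(1+y)^3}.$$
The function $h$ is convex and increasing, and it is nondecreasing in $K$. It satisfies $h(v)\le e^v$, with equality for $v\le\log K$, and $h'=\min\{h,K\}$. Both $\log h$ and $\log h'$ are $1$-Lipschitz.

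Given a population $\eta$ and $\lambda>0$, put
$$V=v-\lambda\Delta,\qquad y(v)=\eta(h(V)),\qquad\Gamma(v)=\operatorname{Cov}_\eta(f,h(V))\ge0 .$$
The function $y$ is convex and increases from $0$ to $\infty$. Let $v_1$ solve $y(v_1)=1$. Since $y(v)\le e^v$, we have $v_1\ge0$. With integrals over $\mathbb R$, define
$$\Psi=\frac1\lambda\int[\varphi(y(v))-\varphi(h(v))]\,dv,\qquad\mathcal D=\frac1\lambda\int w(y)\Gamma\,dv,$$
$$J=\frac1\lambda\int w(y)\,y\,dv,\qquad\Theta=\frac{1+v_1}\lambda .$$
The integrals converge because $h(v-\lambda B)\le y(v)\le h(v)$. We write $\Psi_{\lambda,K}(\eta)$ when the arguments matter. The properties of these functionals are proved in Lemmas 2–4 (Appendix A.8).

### A.2 Proof of Lemma 1

The case $N=1$ is trivial, so let $N\ge2$. Write $f_j=f(\zeta_j)$, $g_j=g(\zeta_j)$, and
$$a_j=e^{-\Delta(\zeta_j)}\in[e^{-B},1],\qquad X_j=e^{\xi_j}/\mathbb Ee^{\xi_j},\qquad\Sigma=\sum_jX_j .$$
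Then $\nu_j=a_jX_j/\sum_la_lX_l$, $\mathbb EX_j=1$ and $\mathbb EX_j^4\le\sigma$.

*Mean.* Let $i\ne j$ with $a_i\ge a_j$, and put $U=\sum_{l\ne i}a_lX_l$. Exchanging $X_i$ and $X_j$ shows that $\mathbb E\nu_j\le\mathbb E[a_jX_i/(a_jX_i+U)]$. Hence
$$\mathbb E\nu_i-\mathbb E\nu_j\ge\mathbb E\frac{(a_i-a_j)X_iU}{(a_iX_i+U)(a_jX_i+U)}\ge(a_i-a_j)e^{-B}(N-1)\,\mathbb E\frac{X_1X_2}{\Sigma^2}.$$
Jensen's inequality under the probability with density $X_1X_2$ bounds the last expectation below by $(\mathbb E[X_1X_2\Sigma])^{-2}\ge1/(\sigma N^2)$. Also $a_i-a_j\ge e^{-B}(f_i-f_j)$. Thus $\mathbb E\nu_i-\mathbb E\nu_j\ge c_s(f_i-f_j)/N$, and
$$\mathbb E\hat\eta(g)-\eta(g)=\frac1{2N}\sum_{i,j}(\mathbb E\nu_i-\mathbb E\nu_j)(g_i-g_j)\ge c_s\operatorname{Cov}_\eta(f,g).$$

*Fluctuation of the weights.* Let $\mathcal E=\{\Sigma<N/2\}$. Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives $\mathbb P(\mathcal E)\le e^{-N/(8\sqrt\sigma)}\le CN^{-4}$. Off $\mathcal E$ we have $\sum_la_lX_l\ge e^{-B}N/2$. It follows that $\|\nu_j\|_2\le C/N$.

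Put $\nu(g)=\sum_j\nu_jg_j$ and $g^\circ=\sum_ja_jg_j/\sum_ja_j$. Then $|g^\circ-\eta(g)|\le e^Bs$, so $\sum_j(g_j-g^\circ)^2\le CNs^2$. Moreover,
$$\nu(g)-g^\circ=\frac{\sum_ja_j(X_j-1)(g_j-g^\circ)}{\sum_ja_jX_j}.$$
The numerator is a sum of independent centered terms, so its fourth moment is at most $C(Ns^2)^2$. On $\mathcal E$ we use instead $|\nu(g)-g^\circ|^2\le\max_j(g_j-g^\circ)^2\le CNs^2$. Together these give $\|\nu(g)-g^\circ\|_4\le Cs/\sqrt N$, and therefore
$$\|\nu(g)-\mathbb E\nu(g)\|_4\le Cs/\sqrt N .$$

*Sampling.* Given the weights, $\hat\eta(g)-\nu(g)$ is an average of at least $N$ iid centered variables. Their variance is at most $s_\nu^2=\sum_j\nu_j(g_j-\eta(g))^2$, and $\|s_\nu^2\|_2\le Cs^2$. The conditional second moment of the average is at most $s_\nu^2/N$. If $g$ has oscillation at most $N$, its conditional fourth moment is at most $3s_\nu^4/N^2+s_\nu^2/N$. Combining the two sources of fluctuation proves the lemma. ∎

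### A.3 Proof of Theorem 1

Take $c_0$ and $c_2$ from Lemma 3, and set
$$\gamma=c_2e^{-4}/4,\qquad c_1=\min\{c_0,\gamma/2048\},\qquad m'=k-T,\qquad K_j=\frac{c_0M_{\min\{j,m'\}}}{c_1T}.$$
To prove (3), use $\lambda_j=c_1\min\{T,k-j+1\}$. To prove (4), use $\lambda_j=c_1T$. In both cases $K_j\lambda_j\le c_0N_j$ and $0\le\lambda_j-\lambda_{j+1}\le c_1\le1/B$.

Let $\Psi_j,\mathcal D_j,J_j$ be the functionals of $\eta_j$ with parameters $(\lambda_j,K_j)$, and put
$$x_j=\mathbb E[\Psi_j-\gamma\mathcal D_j].$$
Since $\Psi\ge0$, Lemma 3 implies $c_2\mathcal D_j\le\Psi_j$. With Lemma 2(a), this gives $\frac34\mathbb E\Psi_j\le x_j\le\mathbb E\Psi_j\le B$.

**One generation.** First lower $\lambda$ by Lemma 2(b), then select by Lemma 3, and then raise $K$ by Lemma 2(c). As $c_1e^4\le\gamma$ and $c_2e^{-4}=4\gamma$, we get
$$\mathbb E\Psi_{\lambda_{j+1},K_{j+1}}(\hat\eta_j)\le\mathbb E[\Psi_j-3\gamma\mathcal D_j]+e_j,\qquad e_j=\frac{\omega(K_j)-\omega(K_{j+1})}{\lambda_{j+1}}\ge0 .$$
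Here $e_j=0$ for $j\ge m'$, while $\lambda_{j+1}=c_1T$ for $j<m'$. The sum therefore telescopes:
$$\sum_je_j\le\frac3{c_1T}+\frac1{c_0M_m}.$$

If $u_j>0$, then (2) gives $K_{j+1}\ge M_m/T>1$ and $u_j\lambda_{j+1}\le c_1\log K_{j+1}$. By Lemma 2(d),
$$128u_jJ_{j+1}\le512u_j/\lambda_{j+1}+\gamma\mathcal D_{j+1}.$$
This also holds when $u_j=0$.

Now apply Lemma 4, with $q=q_j(\epsilon)$ for $j<m'$ and $q=0$ for $j\ge m'$. Put
$$A_j=129r_j+\frac{512u_j}{\lambda_{j+1}}+e_j,\qquad\delta=\epsilon+\frac1{M_m}+\frac{\log(eM)}T .$$
For $j<m'$ we have $K_{j+1}\lambda_{j+1}=c_0M_{j+1}$, and the quantity $\delta_1$ of Lemma 4 is at most $C\delta$. Since $\mathbb E\Psi_{j+1}^2\ge x_{j+1}^2$, we obtain
$$x_{j+1}\le x_j-2\gamma\,\mathbb E\mathcal D_j+A_j+\mathbf 1_{\{j<m'\}}M_{j+1}q_j(\epsilon)\,(C\delta^2-cx_{j+1}^2).\tag{6}$$

**Generations $m$ to $m'$.** Let $H_j=\min\{1,M_{j+1}q_j(\epsilon)\}$. By (6), there are constants $C_1,c_3$ such that
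$$x_{j+1}>C_1\delta\quad\Longrightarrow\quad x_{j+1}+c_3H_jx_{j+1}^2\le x_j+A_j .$$
Set $t_j=\big(x_j-C_1\delta-\sum_{i=m}^{j-1}A_i\big)_+\le B$. Then $t_{j+1}+c_3H_jt_{j+1}^2\le t_j$. This is trivial if $t_{j+1}=0$, and otherwise it follows from the implication above.

If $t_{m'}>0$, then all earlier $t_j$ are positive, and
$$\frac1{t_{j+1}}-\frac1{t_j}\ge\frac{c_3H_j}{1+c_3B}.$$
Summing over $j$ gives $t_{m'}\le C/H$.

**Generations $m'$ to $k$.** Summing (6) now yields, for $m'\le j\le k$,
$$x_j+2\gamma\sum_{i=m'}^{j-1}\mathbb E\mathcal D_i\le C_1\delta+\frac CH+\sum_{i=m}^{k-1}A_i\le C\Big(\mathcal B+\sum_{i=m}^{k-1}\frac{u_i}{\lambda_{i+1}}\Big).\tag{7}$$

With the first choice of $\lambda_j$, we have $\lambda_{i+1}=c_1\min\{T,k-i\}$ and $\lambda_kB\le1$. Lemma 2(a) gives $G_k\le e\Psi_k$, and (3) follows.

With the second choice and $M_m\ge T$, we have $K_j\ge1$. Lemma 2(e) gives
$$G_j\le8ec_1T\,\mathcal D_j+4\Psi_j+\frac4{c_1T}.$$
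Averaging over $m'\le j<k$ and using (7) proves (4). ∎

### A.4 Proof of Theorem 2

**Part (a).** The first condition makes $\tau$ finite. Divide time into blocks by $m_0=1$ and $m_{i+1}=\tau(m_i)$. Fix $\epsilon>0$ and an integer $p\ge1$, and let $\mu_\epsilon=\mu(\Delta\le\epsilon)$. For $m_{i+2p}\le k<m_{i+2p+1}$, apply (3) with
$$m=m_i,\qquad T=k-m_{i+p},\qquad M=1/\kappa_{k-T},\qquad u_j=0,\qquad r_j=\ell_j .$$

For $j<k-T$ we have $M\kappa_j\ge1$, so
$$\min\{1,M_{j+1}q_j(\epsilon)\}\ge\mu_\epsilon\min\{1,N_{j+1}\kappa_j\}.$$
Each block thus contributes at least $\mu_\epsilon$ to $H$, and $H\ge p\mu_\epsilon$. Every block that starts at or after $k-T$ has length at least $\max\{1,\log M\}$, so $\log(eM)/T\le2/p$.

The sum of the $\ell_j$ runs over at most $2p+1$ blocks and tends to $0$ as $k\to\infty$. Also $M_m\to\infty$. Hence
$$\limsup_k\mathbb EG_k\le C\Big(\epsilon+\frac1{p\mu_\epsilon}+\frac2p\Big).$$
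Let $p\to\infty$, and then $\epsilon\to0$.

Suppose now that $\sum\ell_k<\infty$. Lemma 1 with $g=f$ shows that $G_k+\sum_{j\ge k}\ell_j$ is a nonnegative supermartingale. It converges almost surely, and its limit is $0$ by Fatou's lemma.

**Part (b), sufficiency.** By minimality, $k=\tau(m)$ satisfies
$$k-m<1+\log\frac1{\kappa_m}\qquad\text{or}\qquad\sum_{j=m}^{k-2}N_{j+1}\kappa_j<1 .\tag{8}$$
In either case,
$$\sum_{j=m}^{k-1}\kappa_j\le\kappa_m\Big(1+\log\frac1{\kappa_m}\Big)+\frac1{N_m}\to0 .$$
For $\Lambda$-Lipschitz $f$ we have $\ell_j\le\Lambda(\iota_j+\alpha_j)+B\kappa_j$. Thus (5) implies the conditions of part (a).

**Part (b), necessity.** Take $f(z)=z_1/2$ and the constant signal $\varrho=(-1,0,\dots,0)$. A step that is not a restart moves the first coordinate from $t$ to at most $(t-\alpha_j)_++\iota_j$.

Suppose first that $\sum N_{k+1}\kappa_k<\infty$. Choose $m$ with $\sum_{j\ge m}\iota_j\le1/4$. With positive probability, generations $1,\dots,m$ all lie in $\{z_1<1/2\}$. Independently, no later restart occurs with probability $\prod_{j\ge m}(1-\kappa_j)^{N_{j+1}}>0$. When both events occur, $G_k\ge1/8$ for all $k\ge m$. So $\mathbb EG_k\not\to0$.

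Suppose next that the series diverges, but that $\sum_{j=m}^{\tau(m)-1}\alpha_j\ge a_0$ for some $a_0\in(0,1]$ and infinitely many $m$. Fix such an $m$ and let $k=\tau(m)$. Call a candidate *marked* if its ancestral line contains a restart after generation $m$. An unmarked candidate of generation $k$ has gap at least $\frac12(a_0-\sum_{j\ge m}\iota_j)$.

Let $\pi_j$ be the probability that $\zeta_1^j$ is marked, so that $\pi_m=0$. In the notation of A.2, each weight has conditional expectation at most $e^{1/2}\,\mathbb E[X_1/\Sigma]=e^{1/2}/N_j$. Hence $\pi_{j+1}\le e^{1/2}\pi_j+\kappa_m$.

In the first case of (8), this gives $\pi_k=O(\sqrt{\kappa_m})$. In the second case, use $1-\kappa\ge4^{-\kappa}$ on $[0,1/2]$. With probability at least $1/4$, generations $m+1,\dots,k-1$ contain no restart, so $1-\pi_k\ge1/8$. Therefore $\limsup_k\mathbb EG_k\ge a_0/16$. ∎

### A.5 Proof of Corollary 1

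The series $\sum k^{a-b}$ diverges exactly when $b\le a+1$. In that case $\tau(m)-m\asymp d_m$, where $d_m=\log m$ if $b\le a$ and $d_m=m^{b-a}$ otherwise. In particular, $\tau(m)\le Am$ for some constant $A$.

The second sum in (5) is $O(\alpha_md_m)$, which proves sufficiency. For necessity, take $m=\lfloor k/A\rfloor$. Then $\tau(m)\le k$, and the sum is at least $\alpha_k(\tau(m)-m)\asymp\alpha_kd_k$. ∎

### A.6 Proof of Theorem 3

**Upper bounds.** For large $k$, apply Theorem 1 with
$$T=\lfloor k/3\rfloor,\quad m=k-2T,\quad M=N_m,\quad\epsilon=L_k/k,\quad u_j=\kappa_j,\quad r_j=\Lambda(\iota_j+\alpha_j).$$
We have $u_jT\le\beta L_m/2$ and $\log(N_m/T)=(\beta+o(1))\log k$. So (2) holds and $M_m\ge T$.

For $m\le j<k$,
$$M_{j+1}q_j(\epsilon)\ge N_m\kappa_kc_\mu\epsilon^\beta\asymp1/L_k,$$
and hence $1/H=O(\epsilon)$. The other terms of $\mathcal B$ are also $O(\epsilon)$, and so is each $u_j$. Thus (3) and (4) give
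$$\mathbb EG_k=O(L_k^2/k),\qquad\sum_{j=k-T}^{k-1}N_j\,\mathbb EG_j=O(N_kL_k)=O\big((k/L_k)^{\beta+1}\big).$$

Iterate $k\mapsto k-\lfloor k/3\rfloor$. The resulting bounds decrease geometrically, so
$$\sum_{j<k}N_j\,\mathbb EG_j=O\big((k/L_k)^{\beta+1}\big).$$
Since $n_k\asymp(k/L_k)^{\beta+2}$ and the regret is nondecreasing in $n$, both upper bounds follow.

**Lower bound.** Let $p=\lceil(2n)^{1/(d+2)}\rceil\ge2$ and $\epsilon=1/(2p)$. Partition $[0,1]^d$ into $p^d$ equal cubes. Under $f=0$, some cube receives at most $n/p^d$ evaluations in expectation. Let $z_0$ be its center, and put $f_1(z)=(\epsilon-\|z-z_0\|)_+$.

The relative entropy of the law of the observations under $0$, with respect to their law under $f_1$, is at most $n\epsilon^2/(2p^d)\le1/16$. By Pinsker's inequality, the cube receives at most $3n/4$ evaluations in expectation under $f_1$. The regret is therefore at least $n\epsilon/4$. ∎

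### A.7 A counterexample under the original assumptions

Take $\mathcal Z=[0,1]$, $f(z)=z$, no noise, and an initial law with positive density. Use (1) with $\alpha_k=\kappa_k=0$, $\psi(x)=(1-|x|)_+$ and $\sum_k\iota_k\le1/4$. Let $N_k\to\infty$ at any speed.

The kernels have bounded densities and converge weakly to point masses, so conditions (a)–(g) in Assumption 2 of Khattar and Jin hold. To verify (h), fix $\epsilon>0$ and choose $m$ with $\sum_{j\ge m}\iota_j\le\epsilon/2$. With positive probability, generations $1,\dots,m$ lie in $(1-\epsilon/2,1]$. All later generations then lie in $[1-\epsilon,1]$.

However, if the first generation lies in $[0,1/2]$, then every generation lies in $[0,3/4]$. Thus
$$\tilde P_k([0,3/4])\ge\tilde P_1([0,1/2])^{N_1}>0\qquad\text{for all }k,$$
contrary to their Theorem 1 and Corollary 1.

The gap is in their Lemma 4, which treats the limiting average weight as independent of an individual candidate. The candidates are only exchangeable, and both quantities depend on the earlier generations.

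### A.8 Supporting lemmas

**Lemma 2.** *Let $\eta$ be a population and $G=\eta(\Delta)$.*

- *(a) $e^{-\lambda B}G\le\Psi\le G$.*
- *(b) If $\lambda'>0$ and $0\le\lambda-\lambda'\le1/B$, then at fixed $K$,*
$$e^{-4}\mathcal D_\lambda\le\mathcal D_{\lambda'}\le e^4\mathcal D_\lambda,\qquad\Psi_{\lambda'}\le\Psi_\lambda+e^4(\lambda-\lambda')\mathcal D_\lambda .$$
- *(c) The function $\omega(K)=\int[\varphi(h_K(v))-\varphi(e^v)]\,dv$ is nonincreasing, and $0\le\omega(K)\le3+1/K$. If $K\le K'$, then $\Psi_{\lambda,K'}\le\Psi_{\lambda,K}+(\omega(K)-\omega(K'))/\lambda$.*
- *(d) $\Psi\le3\Theta$ and $J\le4\Theta$. If $K>1$, then $J\le4/\lambda+16\lambda\mathcal D/\log K$.*
- *(e) If $K\ge1$, then $G\le8e\lambda\mathcal D+4\Psi+4/\lambda$.*

*Proof.* **(a)** By Tonelli's theorem, $\lambda\Psi$ is an absolutely continuous function of $\lambda$ that vanishes at $0$, with
$$\partial_\lambda(\lambda\Psi)=\int w(y)\,\eta(\Delta h'(V))\,dv=G-\int w(y)\operatorname{Cov}_\eta(f,h'(V))\,dv.\tag{9}$$
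Here we used $y'=\eta(h'(V))$ and $\int w(y)y'\,dv=1$. The covariance is nonnegative, so (9) is at most $G$. Since $h'(V)\ge e^{-\lambda B}y'$, it is at least $e^{-\lambda B}G$. Integrating in $\lambda$ gives (a).

**(b)** We have
$$\frac{\Gamma(v)}\lambda=\frac12\iint(\Delta(z)-\Delta(z'))\int_{\Delta(z')}^{\Delta(z)}h'(v-\lambda t)\,dt\ \eta(dz)\,\eta(dz').$$
Changing $\lambda$ by at most $1/B$ changes this expression and $y$ by a factor of at most $e$. It changes $w(y)$ by a factor of at most $e^3$. This proves the comparison of $\mathcal D_\lambda$ and $\mathcal D_{\lambda'}$.

The function $h-h'=(h-K)_+$ is nondecreasing, so $\operatorname{Cov}_\eta(f,h'(V))\le\Gamma$. By (9) and (a),
$$\lambda\,\partial_\lambda\Psi\ge G-\Psi-\lambda\mathcal D\ge-\lambda\mathcal D .$$
Divide by $\lambda$ and integrate from $\lambda'$ to $\lambda$.

**(c)** Both $h$ and $y$ are nondecreasing in $K$. This gives the monotonicity of $\omega$ and the inequality for $\Psi$. To bound $\omega$, use $1-\varphi(e^v)\le2e^v$ for $v\le0$, and $h(v)\ge\min\{K,1\}v$ for $v\ge0$.

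**(d)** Let $I=\int_{-\infty}^{v_1}y\,dv\le1+v_1$ and $t=y'(v_1)$. By convexity, $y(v)\ge1+t(v-v_1)$ for all $v$. Using this on each side of $v_1$ gives
$$\int_{v_1}^\infty\varphi(y)\,dv\le\frac1{2t}\le I .$$
Splitting the integral for $\Psi$ at $0$ and $v_1$ now gives $\lambda\Psi\le2+v_1+I\le3(1+v_1)$. Since $w(y)y\le2\min\{y,\varphi(y)\}$, we also get $\lambda J\le4I$.

For $K\ge1$ and $v\le v_1$, we have $h(\log y)=y$. Hence
$$\lambda\Gamma=\eta\big[(V-\log y)(h(V)-y)\big],\tag{10}$$
and the integrand is nonnegative. On $\{V>\log K\}$, the integrand is at least $(h(V)-K)\log K$. So $\lambda\Gamma\ge(y-y')\log K$.

Since $w(y)\ge1/4$ for $v\le v_1$,
$$\int_{-\infty}^{v_1}\lambda\Gamma\,dv\le4\lambda^2\mathcal D .\tag{11}$$
For $K>1$ it follows that $I\le1+4\lambda^2\mathcal D/\log K$, which gives the last claim of (d).

**(e)** Since $y'\le y$, we have $y\in[1/e,1]$ on $[v_1-1,v_1]$. The integrand in (10) is at least $\frac y2(\log y-V-1)$. Indeed, this bound is nonpositive unless $V<\log y-1$, and in that case $h(V)\le y/e$.

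Thus $\lambda\Gamma\ge\frac1{2e}(\lambda G-v_1-2)_+$ on that interval, and (11) gives $\lambda G\le8e\lambda^2\mathcal D+v_1+2$. Finally, $h(v)\ge1+v$ for $v\ge0$, so
$$\lambda\Psi\ge\int_0^{v_1}\Big[\frac14-\frac1{(2+v)^2}\Big]dv\ge\frac{v_1}4-\frac12 .$$
Combining the last two inequalities proves (e). ∎

**Lemma 3 (selection).** *There are constants $c_0\in(0,1/B]$ and $c_2>0$, depending only on $B$ and $\sigma$, with the following property. In the setting of Lemma 1, if $K\lambda\le c_0N$, then*
$$\mathbb E\Psi(\hat\eta)\le\Psi(\eta)-c_2\mathcal D(\eta).$$

*Proof.* Fix $v$ and let $g=h(V)$. This is a nonnegative, nondecreasing, $K\lambda$-Lipschitz function of $f$. Therefore
$$s^2\le K\lambda\Gamma\le c_0N\Gamma,\qquad\Gamma\le By,\qquad\sup g-\inf g\le N .$$
Put $Y=\hat\eta(g)$ and $\bar y=\mathbb EY$. Lemma 1 gives
$$\bar y\ge y+c_s\Gamma,\qquad\mathbb E(Y-\bar y)^2\le Cc_0\Gamma,\qquad\mathbb E(Y-\bar y)^4\le Cc_0\Gamma(1+y),$$
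with $C$ independent of $c_0$.

With $A=1+Y$ and $Z=1+\bar y$,
$$\varphi(Y)-\varphi(\bar y)-\varphi'(\bar y)(Y-\bar y)=\frac{(A-Z)^2(2A+Z)}{A^2Z^3}\le\frac{4(A-Z)^2}{Z^3}+\frac{8(A-Z)^4}{Z^4}.$$
The first term on the right covers the case $A\ge Z/2$, and the second covers $A<Z/2$. As $Z\ge1+y$, taking expectations gives
$$\mathbb E\varphi(Y)\le\varphi(\bar y)+Cc_0\Gamma w(y).$$

Since $c_s\Gamma\le y$ and $w(2y)\ge w(y)/8$, we also have $\varphi(\bar y)\le\varphi(y)-c_s\Gamma w(y)/8$. Choose $c_0$ so small that $Cc_0\le c_s/16$, and integrate over $v$. The lemma holds with $c_2=c_s/16$. ∎

**Lemma 4 (mutation).** *Condition on $N$ parents, with empirical measure $\hat\eta$, and on their guidance signals. Mutate the parents independently by a $(u,r)$-stable kernel with $u\le1/2$ that gives mass at least $q$ to $\{\Delta\le\epsilon\}$. Let $\eta'$ be the resulting population. If $K\lambda B\le N$, then*
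$$\mathbb E\Psi(\eta')\le\Psi(\hat\eta)+129r+128u\,\mathbb EJ(\eta')+qK\lambda\big(C\delta_1^2-c\,\mathbb E[\Psi(\eta')^2]\big),$$
*where $\delta_1=\epsilon+(1+\log_+K)/\lambda+1/(K\lambda)$.*

*Proof.* Let $z_i$ be the parents and $\zeta_i$ their children. Put $\rho=129r$ and fix $v$. Let $g_i$ and $g_i'$ be the values of $h$ and $h'$ at $v-\lambda\rho-\lambda\Delta(z_i)$, and set
$$Y_i=h(v-\lambda\Delta(\zeta_i)),\qquad Y=\frac1N\sum_iY_i,\qquad\hat y=\frac1N\sum_ig_i .$$

By convexity of $h$,
$$Y_i-g_i\ge\lambda g_i'\big(\rho-(f(z_i)-f(\zeta_i))_+\big).$$
Stability and the definition of $q$ then give
$$\mathbb E(g_i-Y_i)_+\le ug_i+(1-u)\lambda g_i'r,\qquad\mathbb EY_i\ge(1-u)g_i\ge g_i/2,$$
$$\mathbb E(Y_i-g_i)_+\ge\max\big\{128(1-u)\lambda g_i'r,\ \ q\,(h(v-\lambda\epsilon)-g_i)\big\}.$$

Let $w_i$ be the value of $w(Y)$ when $\zeta_i$ is replaced by $z_i$. It is independent of $\zeta_i$. The replacement changes $Y$ by at most $K\lambda B/N\le1$, so $w_i/8\le w(Y)\le8w_i$. Bounding the maximum above from below by the average of its two entries, we get
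$$\begin{aligned}\mathbb E[w(Y)(g_i-Y_i)]&\le\mathbb Ew_i\cdot\Big(8\,\mathbb E(g_i-Y_i)_+-\tfrac18\,\mathbb E(Y_i-g_i)_+\Big)\\&\le\mathbb Ew_i\cdot\Big(\big(8u+\tfrac q{16}\big)g_i-\tfrac q{16}h(v-\lambda\epsilon)\Big)\\&\le(128u+q)\,\mathbb E[w(Y)Y_i]-\tfrac q{128}\,h(v-\lambda\epsilon)\,\mathbb Ew(Y).\end{aligned}$$
The last line uses $g_i\,\mathbb Ew_i\le2\,\mathbb E[w_iY_i]\le16\,\mathbb E[w(Y)Y_i]$.

Convexity of $\varphi$ gives $\varphi(Y)-\varphi(\hat y)\le w(Y)(\hat y-Y)$. Averaging the previous bound over $i$ therefore yields
$$\mathbb E\varphi(Y)-\varphi(\hat y)\le(128u+q)\,\mathbb E[w(Y)Y]-\tfrac q{128}\,h(v-\lambda\epsilon)\,\mathbb Ew(Y).\tag{12}$$

We integrate (12) against $dv/\lambda$. The function $\hat y$ is the function $y$ of the population $\hat\eta$, translated by $\lambda\rho$. Since $\varphi(\hat y)$ decreases from $1$ to $0$,
$$\frac1\lambda\int[\varphi(\hat y)-\varphi(h(v))]\,dv=\Psi(\hat\eta)+\rho .$$
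Next, $h(t)\ge K(t-\log_+K)_+$, and $w(Y)\ge1/4$ for $v\le v_1(\eta')$. With $\Theta=\Theta(\eta')$, this gives
$$\frac1\lambda\int h(v-\lambda\epsilon)\,w(Y)\,dv\ge\frac{K\lambda}8(\Theta-\delta_1)_+^2 .$$
Using $J\le4\Theta$ in the term proportional to $q$, we arrive at
$$\mathbb E\Psi(\eta')\le\Psi(\hat\eta)+129r+128u\,\mathbb EJ(\eta')+q\,\mathbb E\Big[4\Theta-\frac{K\lambda}{1024}(\Theta-\delta_1)_+^2\Big].$$

Finally, $(\Theta-\delta_1)_+^2\ge\Theta^2/2-\delta_1^2$. Since $K\lambda\delta_1\ge1$, we also have $4\Theta\le K\lambda(\Theta^2/4096+C\delta_1^2)$. The bracket is thus at most $K\lambda(C\delta_1^2-\Theta^2/4096)$. The inequality $\Theta\ge\Psi(\eta')/3$ completes the proof. ∎
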